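# An elementary proof of asymptotic normality for residual-based estimators of the centre exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Lai and Lee (2013) estimate the centre exponent ζ of a symmetric regression error distribution by applying Hill's formula to the smallest absolute $L_p$ residuals. We give a short elementary proof of their asymptotic normality theorems, for the full sample and for subsamples, over the original ranges of the tuning parameters. Like the original, it assumes second-order regular variation and covariates with all moments, and takes the convergence rate of the regression estimator as given. One correction is unavoidable. For ζ < 1 the full-sample estimator is degenerate, because some residual is exactly zero, and we prove the limit law after raising residuals below $n^{-\log n}$ to that level. In the other cases the unmodified estimator is covered, with the understanding that local maximization is over a ball of at least polynomial radius, that subsamples are chosen independently of the data, and that ties in the fit are broken symmetrically.

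**Keywords** Centre exponent · Hill estimator · $L_p$ regression · Order statistics

## 1 Introduction

Suppose that we observe $Y_i=X_i^{\mathrm T}\beta_0+U_i$, $i=1,\dots,n$. The covariates $X_i\in\mathbb R^d$ are i.i.d., the errors $U_i$ are i.i.d., and the two sequences are independent. The error distribution function $F_U$ is symmetric about 0 and, for small $|u|$,

$$F_U(u)-F_U(0)=\operatorname{sgn}(u)|u|^\zeta L(|u|)/\zeta, \tag{1}$$

where $\zeta>0$ and $L$ is slowly varying at 0. Lai and Lee (2013) estimate the *centre exponent* ζ by applying the formula of Hill (1975) to the smallest absolute residuals of an $L_p$ fit. Their Theorem 1 asserts asymptotic normality when the full sample is used, and their Theorem 2 does so for a subsample.

Their proof, the only one we know of, follows Resnick and Stărică (1997a, b). It starts from the Brownian limit of a tail empirical process, transfers that limit to the residuals, inverts the process and passes to a truncated integral. A series of further probability bounds then removes the truncation.

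We compare instead the $i$th smallest absolute residual directly with the $i$th smallest absolute error. Comparisons of this kind are known for the *largest* observations: see Heikkilä et al. (2015), Virta et al. (2020) and Girard et al. (2021). There the relative perturbation is uniformly small. At the centre it need not be, since the fitting error may exceed polynomially many of the $|U_i|$. Our device is to bound each change of logarithm by a fractional power of the relative perturbation, times $2(\log n)^2$. Summing this one inequality gives exactly the conditions of Lai and Lee, for both theorems at once. The only limit theorem needed is the central limit theorem for i.i.d. exponential variables, which enters through the classical representation of Rényi (1953).

The argument also exposes a point which the original proof passes over: a residual may be far closer to zero than any error. In fact the full-sample theorem is false as printed when ζ < 1. We therefore work first with residuals raised to a very small floor, and then show that the floor is inactive in the other cases.

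Section 2 states the results and Sect. 3 discusses them. The proofs are in the Appendix, where the main argument occupies Sect. 4.1.

## 2 Theory

We write "with high probability" for "with probability tending to one". Throughout, $X_1$ has finite moments of all orders, (1) holds, and

$$\lim_{u\downarrow0}\frac{L(xu)/L(u)-1}{g(1/u)}=K\,\frac{1-x^\kappa}{\kappa}\quad\text{for all }x>0, \tag{2}$$

where $K\in\mathbb R$, $\kappa>0$, and $g$ varies regularly at ∞ with exponent $-\kappa$. Lai and Lee allow $\kappa=0$, but their ranges of tuning parameters are then empty. They also consider the stronger condition that the limit in (2) is zero for every regularly varying $g$ with nonpositive exponent. In that case (2) holds for every κ, so the bound $2\kappa/(\zeta+2\kappa)$ may be replaced by 1 in all the results below.

Let $\hat\beta$ be any estimator such that, for some $\gamma>0$,

$$\hat\beta-\beta_0=O_p(n^{-\gamma+\epsilon})\quad\text{for every }\epsilon>0, \tag{3}$$

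and put $\hat U_i=Y_i-X_i^{\mathrm T}\hat\beta$. Let $\mathcal M\subseteq\mathcal N=\{1,\dots,n\}$ be a set of size $m$, either fixed or drawn independently of the data. Order the values $|\hat U_i|$, $i\in\mathcal M$, as $\hat U^{(1)}\le\dots\le\hat U^{(m)}$. For $\ell<m$ define

$$H(x)=\sum_{i=1}^{\ell}\log\frac{x_{\ell+1}}{x_i},\qquad \hat\zeta_{\mathcal M}=\frac{\ell}{H(\hat U^{(1)},\dots,\hat U^{(\ell+1)})}.$$

This is the estimator of Lai and Lee. Denote by $\tilde\zeta_{\mathcal M}$ the same statistic with each $\hat U^{(i)}$ replaced by $\max(\hat U^{(i)},\eta)$, where $\eta=n^{-\log n}$.

**Theorem 1** *Assume (1)–(3). Let $m\propto n^\rho$ and $\ell\propto m^\delta$, where $0<\rho\le1$ and*

$$0<\delta<\frac{2\kappa}{\zeta+2\kappa},\qquad \rho\left\{1-\delta+\frac{\delta\max(\zeta,1)}{2}\right\}<\gamma\zeta. \tag{4}$$

*Then $\ell^{1/2}(\tilde\zeta_{\mathcal M}-\zeta)$ converges in distribution to $N(0,\zeta^2)$.*

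The $L_p$ estimator $\hat\beta(p)$ is either a global minimizer or a local maximizer of

$$S(\beta)=\sum_{i=1}^n|Y_i-X_i^{\mathrm T}\beta|^p.$$

The word "local" needs a scale, which Lai and Lee (2013) leave implicit: in a location model with $p<1$, $S$ has a local maximum between any two adjacent observations. We call $\hat\beta$ a *local maximizer* if, for some constant $A>0$, it maximizes $S$ with high probability over the ball of radius $n^{-A}$ centred at $\hat\beta$. This includes any consistent estimator found by maximizing $S$ over a fixed neighbourhood of $\beta_0$. We also take ties among optimizers to be broken without regard to the order of the observations, so that $\hat\beta(p)$ is a symmetric function of them.

**Theorem 2** *Under the conditions of Theorem 1, $\hat\zeta_{\mathcal M}=\tilde\zeta_{\mathcal M}$ with high probability, so that $\hat\zeta_{\mathcal M}$ has the same limit law, in each of the following cases:*

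(a) *$\rho<\gamma\zeta$;*

(b) *$\hat\beta$ is a local maximizer of $S$, with $0<p<1$;*

(c) *$\rho<1$ and $\hat\beta$ is a symmetric function of the observations.*

The floor cannot always be removed. The first assertion below is the classical interpolation property of least $p$th power fits (cf. Motzkin and Walsh 1955).

**Proposition 1** *Let $0<p<1$, let $\hat\beta$ minimize $S$ globally, and assume $\mathbb P(X_1=0)<1$. With high probability some residual is zero, so that $\hat\zeta_{\mathcal N}$ is zero or undefined. If $F_U$ is Hölder continuous, then with high probability at most $d$ residuals are zero and the floor alters no others.*

To specialize these results we need the value of γ. Suppose that $\mathbb E|U_1|^{\max(2p-2,0)}<\infty$ and that $\mathbb P(X_1^{\mathrm T}\beta=0)<1$ for all $\beta\ne0$. Lai and Lee (2005) give $\hat\beta(p)$ the convergence rate $n^\gamma$, up to a slowly varying factor, which implies (3). We list the cases as recorded in Lai and Lee (2013).

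| Case | γ | $\hat\beta(p)$ |
|---|---|---|
| $p+\zeta\ge2$, $p\ne1$ | $1/2$ | minimizer if $p>1$, local maximizer if $p<1$ |
| $p+\zeta<2<2p+\zeta$, $\zeta\ne1$ | $1/\{2(p+\zeta-1)\}$ | minimizer if $\zeta<1$, local maximizer if $\zeta>1$ |
| $2p+\zeta\le2$, $\zeta\ne1$ | $1/\zeta$ | minimizer if $\zeta<1$, local maximizer if $\zeta>1$ |
| $p=1$, $\zeta\ge1$ | $1/(2\zeta)$ | minimizer |

These rates concern $\hat\beta(p)$ alone, and are an input to the original proof as well. We use them only to substitute for γ in (4). For $\zeta<2$ and $p<2-\zeta$, put

$$\Delta_0=\begin{cases}0,& p\le1-\zeta/2,\\[1mm] \dfrac{1-\zeta/\{2(p+\zeta-1)\}}{1-\max(\zeta,1)/2},& p>1-\zeta/2.\end{cases}$$

**Corollary 1** *Assume (1), (2) and the conditions preceding the table. Let $\hat\beta=\hat\beta(p)$ satisfy (3) with the tabulated γ. In (i) and (ii) take $\mathcal M=\mathcal N$ and $\ell=k\propto n^\Delta$, with $0<\Delta<2\kappa/(\zeta+2\kappa)$.*

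(i) *Let $\zeta<2$, $\zeta\neq1$, $0<p<2-\zeta$ and $\Delta>\Delta_0$. If $\zeta>1$, then $k^{1/2}(\hat\zeta_{\mathcal N}-\zeta)$ converges in distribution to $N(0,\zeta^2)$. If $\zeta<1$, this is false for $\hat\zeta_{\mathcal N}$ and true for $\tilde\zeta_{\mathcal N}$.*

(ii) *If $\zeta>2$ and $0<p\ne1$, then $k^{1/2}(\hat\zeta_{\mathcal N}-\zeta)$ converges in distribution to $N(0,\zeta^2)$.*

(iii) *If $m\propto n^\rho$ and $\ell\propto m^\delta$, with $0<\rho<1$ and (4), then $\ell^{1/2}(\hat\zeta_{\mathcal M}-\zeta)$ converges in distribution to $N(0,\zeta^2)$.*

Parts (i) and (ii) are Theorem 1 of Lai and Lee (2013), corrected for ζ < 1, and part (iii) is their Theorem 2. The value ζ = 1 is absent from (i) because it would force $p<1$, a combination outside the table and hence outside their hypotheses.

## 3 Conclusion and discussion

The two conditions in (4) have separate roles. The first controls the departure of the errors from an exact power law. The second controls the departure of the residuals from the errors. Neither step uses the way in which $\hat\beta$ was computed, so Theorem 1 applies to any estimator satisfying (3).

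Theorem 2 and Proposition 1 deal with a question that the original argument leaves open. In bounding the term called $V$, Lai and Lee (2013, Sect. 7.1) estimate the contribution of observations whose error lies below a threshold while the residual lies above it. They do not estimate the reverse contribution, which is infinite when a residual vanishes. Some modification of the full-sample estimator is thus necessary for ζ < 1. When $F_U$ is Hölder continuous, ours affects only the terms that were infinite.

## 4 Appendix

Write $G(u)=\mathbb P(|U_1|\le u)$, and let $C$ denote constants that may change from line to line. We first reduce (2) to a power-law expansion of the kind used by Hall (1982).

**Lemma 1** *There is $c>0$ such that, for each $\tau\in(0,\kappa)$, $G(u)=cu^\zeta\{1+O(u^\tau)\}$ as $u\downarrow0$.*

*Proof* By symmetry, $G(u)=2u^\zeta L(u)/\zeta$ for small $u$. Taking $x=1/2$ in (2) gives $|\log L(u/2)-\log L(u)|\le Cu^\tau$. Summing along $u,u/2,u/4,\dots$ shows that $\log L(2^{-j}u)$ has a finite limit within $Cu^\tau$ of $\log L(u)$. By slow variation, the limit does not depend on $u$. ∎

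The inequalities (4) are strict, and $\zeta/\min(\zeta,1)=\max(\zeta,1)$. We can therefore fix positive numbers $\tau<\kappa$, $s<\min(\zeta,1)$ and $\gamma'<\gamma$ such that

$$\delta<\frac{2\tau}{\zeta+2\tau},\qquad \rho\left(1-\delta+\frac{\delta\zeta}{2s}\right)<\gamma'\zeta.$$

Put $h=n^{-\gamma'}$ and $t=(\ell/m)^{1/\zeta}$. Comparing exponents, these two inequalities give

$$\ell^{1/2}t^\tau\to0,\qquad \ell^{1/2}(h/t)^s(\log n)^2\to0. \tag{5}$$

The moment condition gives $\max_i\|X_i\|=O_p(n^\epsilon)$ for every $\epsilon>0$, and Lemma 1 gives $nG(n^{-2/\zeta})\to0$. Hence, by (3), with high probability

$$\max_i|\hat U_i-U_i|\le h,\quad \min_i|U_i|\ge n^{-2/\zeta},\quad \max_i\|X_i\|\le n,\quad \|\hat\beta-\beta_0\|\le1. \tag{6}$$

### 4.1 Proof of Theorem 1

Let $a_1\le\dots\le a_m$ be the ordered values of $|U_j|$, $j\in\mathcal M$. On an enlarged probability space we may write $a_i=G^{-1}(V_i)$, where $V_1<\dots<V_m$ are uniform order statistics. Put

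$$w_i=(V_i/c)^{1/\zeta},\qquad b_i=\max(\hat U^{(i)},\eta).$$

We use two standard facts. First, $mV_{\ell+1}/\ell\to1$ in probability, so $w_{\ell+1}/t\to c^{-1/\zeta}$ in probability. Second, the ratios $\xi_i=V_i/V_{\ell+1}$, $i\le\ell$, are distributed as an ordered uniform sample of size ℓ.

*Step 1: the exact power law.* The variable $\zeta H(w)=-\sum_{i\le\ell}\log\xi_i$ is distributed as a sum of ℓ independent standard exponentials. So $\ell^{-1/2}\{\zeta H(w)-\ell\}$ converges in distribution to $N(0,1)$.

*Step 2: the errors.* We have $G(a_i-)\le V_i\le G(a_i)$, and $a_{\ell+1}\to0$ in probability. Lemma 1 therefore gives $w_i^\zeta=a_i^\zeta\{1+O(a_i^\tau)\}$ uniformly in $i\le\ell+1$, with high probability. Thus

$$\max_{i\le\ell+1}|\log(a_i/w_i)|=O_p(t^\tau), \tag{7}$$

and $H(a)-H(w)=O_p(\ell t^\tau)=o_p(\ell^{1/2})$ by (5).

*Step 3: the residuals.* Moving each of $m$ numbers by at most $h$ moves each of their order statistics by at most $h$. So (6) gives $|\hat U^{(i)}-a_i|\le h$. It also gives $a_i\ge\eta$ for large $n$, whence $|b_i-a_i|\le h$. With high probability $a_i$ and $b_i$ lie in $[\eta,1]$ for all $i\le\ell+1$, and then

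$$|\log(b_i/a_i)|\le2(\log n)^2(h/a_i)^s. \tag{8}$$

Indeed, if $h\le a_i/2$, the left side is at most $2h/a_i\le2(h/a_i)^s$. Otherwise it is at most $\log(1/\eta)=(\log n)^2$, while $2(h/a_i)^s\ge1$.

Now use (8), the inequality $a_{\ell+1}\ge a_i$, the bound (7) and the identity $w_i=w_{\ell+1}\xi_i^{1/\zeta}$. They give

$$|H(b)-H(a)|\le4(\log n)^2\sum_{i\le\ell}(h/a_i)^s=O_p\{(\log n)^2(h/t)^s\}\sum_{i\le\ell}\xi_i^{-s/\zeta}.$$

The last sum has mean $\ell/(1-s/\zeta)$, so $H(b)-H(a)=o_p(\ell^{1/2})$ by (5).

Since $H(b)=\ell/\tilde\zeta_{\mathcal M}$, the three steps show that $\ell^{1/2}(\zeta/\tilde\zeta_{\mathcal M}-1)$ converges in distribution to $N(0,1)$. The delta method completes the proof. ∎

### 4.2 Proof of Theorem 2

It suffices to show that, with high probability, $|\hat U_i|\ge\eta$ for all $i\in\mathcal M$.

(a) Take $\gamma'$ so close to γ that $\rho<\gamma'\zeta$. Then $mG(2h)\to0$. With high probability, therefore, every $i\in\mathcal M$ has $|U_i|>2h$, and so $|\hat U_i|>h\ge\eta$ by (6).

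(b) We integrate second differences of $S$ against the kernel of the fractional Laplacian. Put $\phi(u,x)=|u+x|^p+|u-x|^p-2|u|^p$ and, for $p<\alpha<1$,

$$J=\int_0^\infty\phi(1,r)\,r^{-1-\alpha}\,\mathrm dr.$$

We have $\phi(1,r)=O(r^2)$ at 0 and $\phi(1,r)\sim2r^p$ at ∞. So $J$ is finite, and tends to $+\infty$ as $\alpha\downarrow p$. Fix α with $J>0$. By scaling,

$$\int_0^\infty\phi(u,rx)\,r^{-1-\alpha}\,\mathrm dr=J|x|^\alpha|u|^{p-\alpha},$$

where the right side is read as 0 if $x=0$, and as $+\infty$ if $u=0\ne x$.

For a unit vector $v$,

$$\sum_j\phi(\hat U_j,rX_j^{\mathrm T}v)=S(\hat\beta+rv)+S(\hat\beta-rv)-2S(\hat\beta).$$

For $r\le n^{-A}$ this is nonpositive, by maximality. For every $r$ it is at most $2r^p\sum_j\|X_j\|^p\le2r^pn^2$, by subadditivity of $|\cdot|^p$ and (6). Integration against $r^{-1-\alpha}$ gives

$$J\sum_j|X_j^{\mathrm T}v|^\alpha|\hat U_j|^{p-\alpha}\le2n^2\int_{n^{-A}}^\infty r^{p-1-\alpha}\,\mathrm dr\le Cn^{A+2}.$$

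Choosing $v$ parallel to $X_i$, we obtain $\|X_i\|^\alpha\le Cn^{A+2}|\hat U_i|^{\alpha-p}$ for every $i$. If $|\hat U_i|<\eta$, then $|U_i|\le|\hat U_i|+\|X_i\|$ is smaller than any fixed power of $n$ for large $n$. This contradicts (6).

(c) Let $Z$ count the $i\le n$ with $|\hat U_i|<\eta$. The residuals are exchangeable. Given $Z$, the probability that $\mathcal M$ contains such an index is therefore at most $mZ/n$. We show that $mZ/n\to0$ in probability.

Take an $(\eta/n)$-net Θ of the unit ball of $\mathbb R^d$ with at most $(3n/\eta)^d=\exp\{O((\log n)^2)\}$ points. On (6), $Z\le\max_{\theta\in\Theta}Z_\theta$, where

$$Z_\theta=\#\{i\le n:\ |U_i|\le2h,\ |U_i-X_i^{\mathrm T}\theta|\le2\eta\}.$$

By Lemma 1, a subinterval of $[-2h,2h]$ of length at most $4\eta$ has $F_U$-probability at most $C(\eta^{\min(\zeta,1)}+h^{\zeta+\tau})$, and hence at most $q=Ch^{\zeta+\tau}$. Since $U_i$ is independent of $X_i$, each $Z_\theta$ is binomial with success probability at most $q$. So $\mathbb E\,e^{Z_\theta}\le e^{2nq}$. Markov's inequality and a union bound over Θ give $Z\le2nq+(\log n)^3$ with high probability.

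Finally, $m(\log n)^3/n\to0$ because $\rho<1$. Also $m=\ell t^{-\zeta}$, $s<\zeta$, and $h\le t$ for large $n$ by (5). Hence

$$mq=C\ell(h/t)^\zeta h^\tau\le C\,\{\ell^{1/2}(h/t)^s\}\,\{\ell^{1/2}t^\tau\}\to0.\qquad∎$$

### 4.3 Proof of Proposition 1

Let $I=\{i:\hat U_i=0\}$. Suppose that some $v$ is orthogonal to $X_i$ for all $i\in I$, but not to every $X_j$. Then $r\mapsto S(\hat\beta+rv)$ has second derivative

$$p(p-1)\sum_{j\notin I}|\hat U_j|^{p-2}(X_j^{\mathrm T}v)^2<0$$

at 0, contradicting minimality. So $\{X_i:i\in I\}$ spans the same space as all the covariates. In particular, $I$ is nonempty unless every $X_j$ is zero, an event whose probability tends to zero.

For the second assertion, choose $I_0\subseteq I$ indexing a basis of that space. For $j\notin I_0$, write $X_j=\sum_{i\in I_0}c_{ij}X_i$. Then $\hat U_j=U_j-\sum_{i\in I_0}c_{ij}U_i$. For a fixed pair $(I_0,j)$ the subtracted sum is independent of $U_j$. The difference thus lies in $(-\eta,\eta)$ with probability at most $C\eta^\lambda$, where λ is the Hölder exponent. There are $O(n^{d+1})$ pairs, and $n^{d+1}\eta^\lambda\to0$. ∎

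### 4.4 Proof of Corollary 1

With $\rho=1$ and $\delta=\Delta$, the second condition in (4) reads

$$\Delta\{1-\max(\zeta,1)/2\}>1-\gamma\zeta.$$

In (i), the second and third rows of the table turn this into $\Delta>\Delta_0$, so Theorem 1 applies. If $\zeta>1$, then $p<1$ and $\hat\beta(p)$ is a local maximizer, so Theorem 2(b) applies. If $\zeta<1$, then $\Delta_0<1$ forces $p<1$. Here $\hat\beta(p)$ is a global minimizer, so Proposition 1 applies.

In (ii), $\gamma=1/2$ and the condition reduces to $\Delta<1$. Since $\gamma\zeta>1$, Theorem 2(a) applies. Part (iii) follows from Theorem 2(c). ∎

## References

Girard, S., Stupfler, G., Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *The Annals of Statistics, 49*, 3358–3382.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *Journal of the Royal Statistical Society Series B, 44*, 37–42.

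Heikkilä, M., Dominicy, Y., Ilmonen, P. (2015). On asymptotic properties of the separating Hill estimator. arXiv:1511.08627.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *The Annals of Statistics, 3*, 1163–1174.

Lai, P. Y., Lee, S. M. S. (2005). An overview of asymptotic properties of $L_p$ regression under general classes of error distributions. *Journal of the American Statistical Association, 100*, 446–458.

Lai, P. Y., Lee, S. M. S. (2013). Estimation of central shapes of error distributions in linear regression problems. *Annals of the Institute of Statistical Mathematics, 65*, 105–124.

Motzkin, T. S., Walsh, J. L. (1955). Least $p$th power polynomials on a real finite point set. *Transactions of the American Mathematical Society, 78*, 67–81.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae, 4*, 191–231.

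Resnick, S., Stărică, C. (1997a). Smoothing the Hill estimator. *Advances in Applied Probability, 29*, 271–293.

Resnick, S., Stărică, C. (1997b). Asymptotic behaviour of Hill's estimator for autoregressive data. *Communications in Statistics: Stochastic Models, 13*, 703–721.

Virta, J., Lietzén, N., Viitasaari, L., Ilmonen, P. (2020). Latent model extreme value index estimation. arXiv:2003.10330.
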